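# The Error of Two-Time-scale Stochastic Approximation under Discontinuous Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time theory of two-time-scale stochastic approximation (TTSA) relies on Lipschitz dynamics, which excludes best responses, signs and normalized updates. We drop every continuity requirement on how one iterate's update depends on the other iterate. Suppose that the initial point, the block to update and the step length are drawn at random. We prove that the iterates are then distributed exactly as a solution of the mean ODE with an additive perturbation of mean square $O(\alpha)$. This holds for all step-sizes $\beta\le\alpha$, any number of blocks, and iterate-dependent Markovian noise. The order is optimal, and the result fails for the usual simultaneous recursion. Consequently, any Lipschitz Lyapunov function, checked only almost everywhere, gives a mean-squared error $O(\alpha)$, or $O(\log T/T)$ with decreasing step-sizes. We also find the exact cost of coupling for normalized slow updates, with or without random steps. The long-run error is $\Theta(\alpha+\beta/\sqrt\alpha)$ for gradient fields and $\Theta(\alpha+\beta^2/\alpha^2)$ for linear fields with a non-real eigenvalue. Finally, we obtain a last-iterate rate $O(\sqrt{\log T/T})$ for model-free fictitious play in zero-sum stochastic games.

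## 1 Introduction

TTSA [6] drives two coupled vectors with one stream of samples:
$$
x_k=x_{k-1}-\alpha_k f(x_{k-1},y_{k-1},\xi_k),\qquad y_k=y_{k-1}-\beta_k g(x_{k-1},y_{k-1},\xi_k).\tag{1}
$$
Actor–critic methods, momentum optimizers and learning rules for games take this form. Averaging over the noise and writing $\omega=\beta_k/\alpha_k$ gives the mean ODE
$$
\dot x=-\bar f(x,y),\qquad \dot y=-\omega\,\bar g(x,y).\tag{2}
$$
The ODE method transfers properties of (2) to (1). If $h(y)$ is the zero of $\bar f(\cdot,y)$ and $y^*$ is the target, accuracy is measured by the mean-squared errors
$$
\mathrm{MSE}^x_k=\mathbb E\|x_k-h(y_k)\|^2,\qquad \mathrm{MSE}^y_k=\mathbb E\|y_k-y^*\|^2 .
$$

For constant step-sizes, Lamouri, Baudry and Gast [20] bound both errors by $O(\alpha+\beta^2/\alpha^2)$ and prove tightness when $\beta\le\alpha^{3/2}$. Their bound for the fast iterate does not need $g$ to be Lipschitz, and their only examples with a visible coupling term are not Lipschitz. This draws attention to algorithms in which one iterate acts on the other through a discontinuous map, such as a sign, a polar factor or an exact best response. Does (2) still describe such an algorithm, with a rate? And what does the coupling really cost?

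The usual proofs evaluate the dynamics at a point close to the iterate and bound the difference by continuity. Across a discontinuity, that difference is of order one. Differential inclusions avoid the problem by enlarging the vector field, at the price of adding spurious trajectories.

**Contributions.** Theorem 1 is our main result. For a randomized version of (1), it shows that noise and discretization together amount to a small error *added* to the vector field. The field is never evaluated at a displaced point, so the coupling only has to be measurable. The error has mean square $O(\alpha)$ for every ratio $\beta/\alpha\le1$. Theorem 2 shows that this order is optimal.

Theorem 3 converts any Lipschitz Lyapunov function into an MSE bound. Theorem 4 gives matching upper and lower bounds for normalized slow updates over the whole range $\beta\le\alpha$, and it also covers these algorithms without random steps. The term $\beta^2/\alpha^2$ is exact in the presence of rotation. For gradient fields, the exact term is $\beta/\sqrt\alpha$. Theorem 5 applies the theory to stochastic games.

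**Outline.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the ODE and MSE results, with proof overviews. Section 6 treats two examples. Complete proofs are in the appendices.

## 2 Related Work

**Lipschitz TTSA.** Constant step-sizes are studied in [2] for one time-scale, in [19] for linear TTSA, and in [20, 26] for nonlinear TTSA. Results for decreasing step-sizes include [8, 13, 16]. Chandak [7] removes the coupling term for Lipschitz contractive maps with martingale noise. Nonsmooth Lyapunov functions are handled by smoothing in [8, 28]. These results assume Lipschitz dynamics. Section 6 gives an example covered by our theory in which no smooth Lyapunov function exists.

**Discontinuous dynamics.** Differential inclusions give asymptotic convergence [5, 34]. Rates are harder. In zero-sum matrix games, continuous-time fictitious play converges at rate $1/T$ [17], whereas the discrete algorithm can have rate $T^{-1/3}$ [33] or an arbitrarily slow polynomial rate [1]. Resampling the whole history in each round restores a rate close to $T^{-1/2}$ [25]. For stochastic games, best-response dynamics and fictitious play are analyzed in [4, 23, 29], where the discrete-time guarantees are asymptotic. Finite-sample bounds exist for smoothed responses under weaker, payoff-based feedback [10].

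**Normalized momentum.** The analyses in [11, 18, 27] bound the tracking error by $\sqrt\alpha+\beta/\alpha$, the square root of the bound in [20]. The Lyapunov function behind Theorem 4(i) is the one found for the Lion ODE in [9]. The oscillation behind Theorem 4(ii) is related to chattering in sliding-mode control [14].

**Origin of the tools.** Random step lengths are used in [35] to turn increments of a nonsmooth function into gradients. Operator-norm bounds for Markov chains come from [22, 24], and the idea of paying an entropy cost to use them away from equilibrium comes from [15]. Volume compression is central to [12] and is applied to best-response flows in [32]. Reproducing the marginals of a noisy process by a flow is familiar for diffusions [31]. The contrast between additive and measurement errors for discontinuous feedback appears in [21].

## 3 Assumptions

We allow $m$ blocks $z=(z^1,\dots,z^m)$, with $z^i\in\mathbb R^{d_i}$. At step $k$ we draw $(I_k,\theta_k)$ uniformly from $\{1,\dots,m\}\times[0,1]$, independently of the past and of $\xi_k$, and set
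$$
z^i_k=z^i_{k-1}-\alpha^i_k\,\theta_k\,\mathbf 1\{I_k=i\}\,f^i(z_{k-1},\xi_k).\tag{3}
$$
For $m=2$ we write $(x,y)$, $(f,g)$ and $(\alpha,\beta)$. In that case (3) is an instance of (1) with the enlarged noise $(\xi_k,I_k,\theta_k)$. The update maps are not smoothed.

As in [20], the iterates stay in a compact set.

**A.1.** The domain is $\mathcal Z=\prod_i\mathcal Z_i$, where each $\mathcal Z_i$ is convex and compact with nonempty interior. For all $z\in\mathcal Z$, all $\xi,i,k$ and all $t\in[0,\alpha_k^i]$, we have $z^i-tf^i(z,\xi)\in\mathcal Z_i$.

The noise takes values in a standard Borel space $\Xi$, and its kernel may depend on the iterates.

**A.2.** Given the past, $\xi_k$ has law $K_{z_{k-1}}(\xi_{k-1},\cdot)$. Each $K_z$ has an invariant law $\pi_z$ with a positive density $\pi_z(\xi)$ with respect to a fixed measure, and these objects are jointly measurable. There are $\gamma\in(0,1]$ and $L_\pi\ge0$ such that
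$$
\|K_zu\|^2_{L^2(\pi_z)}\le(1-\gamma)\|u\|^2_{L^2(\pi_z)}\ \text{ whenever }\pi_z(u)=0,\qquad \Big|\log\frac{\pi_z(\xi)}{\pi_{z'}(\xi)}\Big|\le L_\pi\|z-z'\|.
$$

We set $\bar f^i(z)=\int f^i(z,\xi)\,\pi_z(d\xi)$. For i.i.d. noise, $\gamma=1$ and $L_\pi=0$.

Every family of finite irreducible kernels that is Lipschitz in $z$ can be made to satisfy A.2, even if it is periodic. It suffices to discard each sample with probability $1/2$. The retained samples then follow the kernel $\sum_{j\ge1}2^{-j}K_z^j$. By compactness its entries are bounded below, which gives the first condition. The second holds because $\pi_z$ is Lipschitz and bounded below.

We require regularity of each update only in the block that it changes.

**A.3.** Each $f^i$ is Borel, bounded in norm by $M$, and $L$-Lipschitz in $z^i$ when $\xi$ and the other blocks are fixed. The step-sizes satisfy $\alpha_k^iL\le1/2$.

**A.4.** The law of $(z_0,\xi_0)$ has density at most $e^{\Lambda_0}$ with respect to $\varrho(dz,d\xi)=|\mathcal Z|^{-1}dz\,\pi_z(d\xi)$.

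The last assumption is mild. For finite $\Xi$, a uniform start in a ball of radius $r$ gives $\Lambda_0=O(\log(1/r))$.

**Notation.** Norms are Euclidean unless indicated, and $\nabla_iV$ is the gradient in block $i$. We put
$$
\alpha_k=\max_i\alpha_k^i,\qquad d=\max_id_i,\qquad \kappa=2dL+L_\pi M,\qquad \Lambda_T=\Lambda_0+\kappa\sum_{k=1}^T\alpha_k .
$$

## 4 The ODE Analysis of TTSA

### 4.1 Main result

**Theorem 1.** *Assume A.1–A.4. Then every $z_k$ has a Lebesgue density, and the following hold.*

*(a) There are Borel fields $e^i_k:\mathcal Z\to\mathbb R^{d_i}$, with $\|\bar f^i+e_k^i\|\le2mM$, such that for every Lipschitz $V:\mathcal Z\to\mathbb R$ and every $k\ge1$,*
$$
\mathbb EV(z_k)-\mathbb EV(z_{k-1})=-\frac1{2m}\sum_{i=1}^m\alpha_k^i\,\mathbb E\big\langle\nabla_iV(z_k),\,\bar f^i(z_k)+e^i_k(z_k)\big\rangle .\tag{4}
$$
*For every $i$ and $T$, they satisfy*
$$
\sum_{k=1}^T\mathbb E\|e^i_k(z_k)\|^2\le\frac{(9mM)^2}{\gamma}\,\Lambda_T .\tag{5}
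$$

*(b) Let the step-sizes be constant, and let $N_t$ be an independent Poisson process of rate one. For every integer $T\ge2$ there is a random absolutely continuous curve $Z:[1,T]\to\mathcal Z$ such that $Z(t)$ has the law of $z_{N_t}$ for each $t$, and*
$$
\dot Z^i(t)=-\frac{\alpha^i}{2m}\Big(\bar f^i(Z(t))+\varepsilon^i(t)\Big)\quad\text{for almost every }t,\tag{6}
$$
*where*
$$
\frac1T\,\mathbb E\int_1^T\|\varepsilon^i(t)\|^2dt\le \underbrace{m^2M^2\,\frac{162\Lambda_0/\gamma+8\log T}{T}}_{\text{transient}}+\underbrace{162\,m^2M^2\,\frac{\kappa\alpha}{\gamma}}_{\text{persistent}} .
$$

*Proof Overview.* Since $\theta_k$ is uniform, the expected increment of $V$ can be written exactly in terms of its gradient at the *new* point $z_k$. Since only one block moves, the update direction can also be evaluated at $z_k$, up to an error $O(\alpha_k)$. The blocks on which it depends discontinuously have not changed.

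It remains to show that $z_k$ is almost uninformative about the randomness that has just produced it. The relevant sums are not martingales, and solutions of the Poisson equation are not continuous here. We use instead that one step contracts $\varrho$ by a factor of at most $e^{\kappa\alpha_k}$. This gives an exponential inequality for arbitrary measurable functions of the new iterate and the latest noise (Lemma 3), and (5) follows by duality. Identity (4) is a discrete continuity equation, from which the superposition principle gives (b). The details are in Appendix B. ∎

### 4.2 Discussion and tightness

Equation (6) contains $\bar f^i$ itself, with no convex hull and no smoothing. Any estimate for the ODE that tolerates an additive input therefore applies to the law of the iterates. The theorem matches one-time marginals, which is what errors and biases depend on. It does not match the laws of paths.

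The ratio $\beta/\alpha$ is absent from (5). A coupling term in the MSE must therefore come from the ODE (2) and its response to an input of size $\sqrt\alpha$.

The next result shows that the order $\alpha/\gamma$ is optimal, and that the remaining Lipschitz condition cannot be dropped.

**Theorem 2.** *Let $\mathcal Z=[-1,1]^2$ and $g=0$, with constant step-sizes $\beta\le\alpha\le1/2$ and $z_0$ uniform. For any fields satisfying (4), put $E=\liminf_T\frac1T\sum_{k\le T}\mathbb E|e_k^1(z_k)|^2$.*

*(i) For every $\gamma\in[\alpha,1]$ there is an instance of A.1–A.4, with $L=1$, $M=2$ and $L_\pi=0$, in which $E\ge\alpha/(10\gamma)$.*

*(ii) If $f=\operatorname{sgn}(x)$, then $E\ge1$.*

The proof is in Appendix C. Section 6 shows that the randomization in (3) cannot be dropped either.

## 5 The MSE Analysis of TTSA

In this section the ratios are fixed: $\alpha^i_k=\omega_i\alpha_k$ with $\omega_i\in(0,1]$. We replace strong monotonicity by a Lyapunov condition.

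**B.1.** There are a Lipschitz function $V\ge0$ and a number $\mu>0$ such that
$$
\sum_i\omega_i\langle\nabla_iV(z),\bar f^i(z)\rangle\ge\mu V(z)\quad\text{for almost every }z\in\mathcal Z.\tag{7}
$$

### 5.1 Main results

**Theorem 3.** *Assume A.1–A.4 and B.1. Let $B=\sum_i\omega_i\operatorname{ess\,sup}\|\nabla_iV\|$ and $C_V=(9mMB/\mu)^2/\gamma$. With constant step-sizes,*
$$
\frac1T\sum_{k=1}^T\mathbb EV(z_k)^2\le\frac1T\Big(\frac{2m}{\mu\alpha}\,\mathbb EV(z_0)^2+C_V\Lambda_0\Big)+C_V\kappa\,\alpha .
$$
*With $\alpha_k=2m/(\mu(k+k_0-1))$, where $k_0\ge1$ is large enough for A.1 and A.3,*
$$
\mathbb EV(z_T)^2\le\frac{k_0\,\mathbb EV(z_0)^2+C_V\Lambda_T}{T+k_0}=O\Big(\frac{\log T}T\Big).
$$

We now turn to the cost of coupling. Let $\mathcal Y\subset\mathbb R^d$ be convex and compact with nonempty interior, and let $v(x)\in\arg\min_{w\in\mathcal Y}\langle x,w\rangle$ be a Borel selection. Consider
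$$
f(x,y,\xi)=x-h(y)-\xi,\qquad g(x,y)=y-v(x).\tag{8}
$$
The noise is i.i.d., bounded and centered, with nonsingular covariance. The fast iterate lives in a ball $\mathcal X$ containing all values of $h(y)+\xi$, and $(x_0,y_0)$ has a bounded density on $\mathcal X\times\mathcal Y$. Besides (3), we consider the recursion without random steps,
$$
x_k=(1-\alpha)x_{k-1}+\alpha\big(h(y_{k-1})+\xi_k\big),\qquad y_k=(1-\beta)y_{k-1}+\beta\,v(x_k).\tag{9}
$$
This is a momentum method with weight decay. It gives normalized momentum when $\mathcal Y$ is a Euclidean ball, sign momentum when $\mathcal Y$ is a cube, and Muon with exact orthogonalization when $\mathcal Y$ is a spectral-norm ball [18].

**Theorem 4.** *Run (8) through (3), or run (9), and let $\mathcal E_T=\frac1T\sum_{k\le T}(\mathrm{MSE}^x_k+\mathrm{MSE}^y_k)$. For every instance of the two types below, there are $c,C,\alpha_0>0$ such that for all $0<\beta\le\alpha\le\alpha_0$,*
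$$
c\,r(\alpha,\beta)\le\liminf_{T\to\infty}\mathcal E_T\le\limsup_{T\to\infty}\mathcal E_T\le C\,r(\alpha,\beta).
$$

*(i) If $h=\nabla F$ is Lipschitz, and $F$ is strongly convex with minimizer $y^*$ in the interior of $\mathcal Y$, then*
$$r(\alpha,\beta)=\alpha+\beta/\sqrt\alpha .$$

*(ii) If $\mathcal Y$ is the unit Euclidean ball, $y^*=0$ and $h(y)=Jy$, where $J+J^\top$ is positive definite and $J$ has a non-real eigenvalue, then*
$$r(\alpha,\beta)=\alpha+\beta^2/\alpha^2 .$$

*Proof Overview.* Theorem 3 follows by applying (4) to $V^2$ (Appendix D).

For Theorem 4, the long-run average of the right side of (4) vanishes for every $V$. Suitable test functions show that the error is of order $\alpha$ plus $\beta/\alpha$ times the average of $\|x_k\|$. That average is always at least of order $\sqrt\alpha$. For a gradient field, a nonsmooth energy shows that it is no larger. With a non-real eigenvalue, the logarithm of a bilinear form shows that $\|x_k\|$ is at least of order $\beta/\alpha$ half of the time. The details are in Appendix E. ∎

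### 5.2 Discussion

The term $\beta/\sqrt\alpha$ is the geometric mean of $\alpha$ and $\beta^2/\alpha^2$. All three coincide at $\beta=\alpha^{3/2}$, so the threshold of [20] marks a true change of regime for these algorithms. Above it, gradient and rotating fields behave differently. At a fixed ratio $\beta/\alpha$, the error vanishes like $\sqrt\alpha$ in case (i) and does not vanish in case (ii).

In case (ii), with $v(0)=0$, the iterates are bounded and both monotonicity conditions of [20] hold. The map $g$ is not Lipschitz. The analytic example of [20] has unbounded iterates, lacks slow monotonicity, and attains $(\beta/\alpha)^p$ only for $p>2$. By (14) below, our lower bounds hold for $\mathrm{MSE}^x$ alone once $\beta/\alpha^{3/2}$ is large enough.

Condition B.1 also covers the Lipschitz setting. Suppose that $\bar f$ and $\bar g$ are $\ell$-Lipschitz and satisfy the monotonicity conditions of [20], with constants $\mu_f$ and $\mu_g$. Write $\hat x=x-h(y)$ and $\hat y=y-y^*$, and take $V=\|\hat y\|+(2\ell\omega/\mu_f)\|\hat x\|$. The left side of (7) is at least
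$$
\omega\big(\ell\|\hat x\|+\mu_g\|\hat y\|\big)-C\omega^2\big(\|\hat x\|+\|\hat y\|\big).
$$
Thus B.1 holds for small $\omega$, with $B/\mu$ bounded as $\omega\to0$. No coupling term appears in $\mathrm{MSE}^y$, in agreement with [7].

## 6 Illustrations

**A system with no smooth Lyapunov function.** On $[-1,1]^2$ take $\beta=\alpha\le1/2$ and
$$
f=x-\operatorname{sgn}(y),\qquad g=y-\operatorname{sgn}(x),\qquad V=1-\tfrac12\big(|x+y|-|x-y|\big).
$$
These are best responses in a coordination game, and $V$ vanishes only at the pure equilibria $\pm(1,1)$. When $|x|<|y|$ we have $V=1-x\operatorname{sgn}(y)$ and $f\,\partial_xV=V$. The other case is symmetric. So B.1 holds with $\mu=1$, and the long-run average of $\mathbb EV^2$ under (3) is $O(\alpha)$ for every bounded initial density.

The field has the limits $\pm(1,1)$ at the origin. The origin is therefore a rest point of the differential inclusion, and no $C^1$ function that is positive there satisfies (7).

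For the simultaneous recursion (1), the open set $\{xy<0,\ |x|<\alpha,\ |y|<\alpha\}$ is invariant: both coordinates change sign and remain smaller than $\alpha$ in absolute value. On this set $V\ge1$. Theorem 3, and hence Theorem 1(a), fails for (1) even with a random initial point.

**Fictitious play in stochastic games.** Consider a finite zero-sum stochastic game with rewards $R(s,a,b)\in[0,1]$, transitions $P$ and discount $\delta<1$. Assume that the state chain is irreducible under uniform play. The three blocks are stationary strategies $p$ and $q$, and matrices $Q(s)$ with entries in $[0,1/(1-\delta)]$.

Samples $\xi=(s,a,b,s')$ come from a single trajectory, thinned as in Section 3. The actions are drawn from $p(s)$ and $q(s)$, each mixed with a fixed positive amount of uniform play. Let $a_s$ maximize $(Q(s)q(s))_a$ and let $b_s$ minimize $(p(s)^\top Q(s))_b$, with ties broken by lowest index. The only nonzero components of the updates are
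$$
\begin{gathered}
f^p(s)=p(s)-\mathbf 1_{a_s},\qquad f^q(s)=q(s)-\mathbf 1_{b_s},\\
f^Q(s,a,b)=Q(s,a,b)-R(s,a,b)-\delta\,p(s')^\top Q(s')q(s').
\end{gathered}\tag{10}
$$
This is a model-free relative of the schemes in [4, 23, 29], with a shared critic and exact best responses. Let $Q^*$ be the optimal $Q$-function [30]. Let $\mathrm{Gap}(p,q)$ be the best value against $q$ minus the worst value against $p$, maximized over initial states.

**Theorem 5.** *Let $0<\omega\le(1-\delta)/20$. Run (3) with the updates (10) and step-sizes $(\alpha_k,\alpha_k,\omega\alpha_k)$, from a uniform initial point. Then B.1 holds, and the decreasing step-sizes of Theorem 3 give*
$$
\mathbb E\big[\mathrm{Gap}(p_T,q_T)^2\big]+\mathbb E\|Q_T-Q^*\|_\infty^2=O(\log T/T).
$$

The proof, in Appendix G, only requires a computation for the ODE.

## 7 Conclusion

With random blocks, step lengths and initial point, the ODE method has mean-square accuracy $O(\alpha)$ under arbitrary measurable coupling and iterate-dependent Markovian noise. This yields rates from nonsmooth Lyapunov functions and the exact cost of coupling for normalized updates.

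Several questions remain. Our constant-step bounds concern time averages, and we have not shown that the factor $d$ in $\kappa$ is necessary. Assumption A.2 excludes stationary laws that jump with the iterates. Theorem 4 leaves open nonsymmetric matrices with real spectrum.

## Appendix A. Main notations

Let $\eta_k=(\xi_k,I_k,\theta_k)$, where $(I_0,\theta_0)$ is an extra independent uniform pair. Write (3) as $z_k=\Phi_k(z_{k-1},\eta_k)$.

The kernel of $\eta_k$ is denoted by $\tilde K_z$. The measures $\tilde\pi_z$ and $\tilde\varrho$ are the products of $\pi_z$ and $\varrho$ with the uniform law of $(I,\theta)$. The function $\tilde K_zu$ is $K_z$ applied to the average of $u$ over $(I,\theta)$, and averaging does not increase the $L^2$ norm. So A.2 and A.4 hold for the enlarged noise with the same constants.

## Appendix B. Proof of Theorem 1: the perturbed ODE

We use Lemmas 2 and 3 of Appendix F. Lemma 2 shows that $z_k$ has a bounded Lebesgue density $\rho_k$.

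**The identity.** Condition on $(z_{k-1},\xi_k,I_k)$. Let $H$ be the vector whose block $I_k$ is $\alpha_k^{I_k}f^{I_k}(z_{k-1},\xi_k)$ and whose other blocks vanish. Then $z_k=z_{k-1}-\theta_kH$. The function $\phi(t)=V(z_{k-1}-tH)$ is Lipschitz on $[0,1]$, so
$$
\int_0^1(\phi(t)-\phi(0))\,dt=\int_0^1(1-t)\,\phi'(t)\,dt .
$$
Since $z_k$ has a density, Rademacher's theorem shows that it is almost surely an interior point where $V$ is differentiable. By Fubini's theorem, almost surely $\phi'(t)=-\langle\nabla V(z_{k-1}-tH),H\rangle$ for almost every $t$. Hence
$$
\mathbb EV(z_k)-\mathbb EV(z_{k-1})=-\mathbb E\big[(1-\theta_k)\langle\nabla V(z_k),H\rangle\big].
$$
Conditioning on $z_k$ gives (4) with
$$
e^i_k(z)=\mathbb E\big[2m\,\mathbf 1\{I_k=i\}(1-\theta_k)f^i(z_{k-1},\xi_k)\,\big|\,z_k=z\big]-\bar f^i(z).
$$
We choose a version with $\|\bar f^i+e_k^i\|\le2mM$ everywhere.

**The size of the error.** Fix $i$ and define
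$$
\chi(z,\eta)=2m\,\mathbf 1\{I=i\}(1-\theta)f^i(z,\xi)-\bar f^i(z),\qquad \hat e_k(z)=\mathbb E[\chi(z_k,\eta_k)\mid z_k=z].
$$
The function $\chi(z,\cdot)$ is centered under $\tilde\pi_z$. Both $\chi$ and $\hat e_k$ are bounded in norm by $3mM$.

Put $\tau=\gamma/(72m^2M^2)$ and $\psi_k(z,\eta)=\tau\langle\hat e_k(z),\chi(z,\eta)\rangle$. In the notation of Lemma 3,
$$
|\psi_k|\le\frac\gamma8,\qquad \frac4\gamma\sigma_k^2(z)\le\frac\tau2\|\hat e_k(z)\|^2,\qquad \mathbb E\psi_k(z_k,\eta_k)=\tau\,\mathbb E\|\hat e_k(z_k)\|^2 .
$$
Lemma 3 and Jensen's inequality give
$$
\sum_{k=1}^T\mathbb E\|\hat e_k(z_k)\|^2\le\frac{\Lambda_T}\tau=\frac{72m^2M^2}\gamma\Lambda_T.\tag{11}
$$

On the event $I_k=i$, the points $z_k$ and $z_{k-1}$ differ only in block $i$, by at most $\theta_k\alpha_kM$. By A.3 and $\theta(1-\theta)\le1/4$, we have $\|e_k^i(z_k)-\hat e_k(z_k)\|\le mML\alpha_k/2$. Since $L\alpha_k\le1/2$ and $\kappa\ge2L$, the squares of these bounds sum to at most $m^2M^2\Lambda_T/16$. Minkowski's inequality and $\sqrt{72}+1/4<9$ give (5).

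**The curve.** We use the superposition principle [3, Theorem 8.2.1]:

> Let $(\nu_t)$ be a weakly continuous family of probability measures on a Euclidean space, indexed by a compact interval. Suppose it solves $\partial_t\nu_t+\operatorname{div}(b_t\nu_t)=0$ in distributions, for a Borel field with $\iint\|b_t\|^2d\nu_t\,dt<\infty$. Then there is a random absolutely continuous curve with $\dot Z(t)=b_t(Z(t))$ for almost every $t$, and $Z(t)\sim\nu_t$ for every $t$.

Let $w_k(t)=e^{-t}t^k/k!$, and let $\nu_t$ be the law of $z_{N_t}$, whose density is $\sum_kw_k(t)\rho_k$. Set $e_0^i=0$. We have $w_k'=w_{k-1}-w_k$ and $w_{k-1}=(k/t)w_k$, with $w_{-1}=0$. For smooth $V$, identity (4) therefore gives
$$
\frac d{dt}\int V\,d\nu_t=\sum_{k\ge1}w_{k-1}(t)\big(\mathbb EV(z_k)-\mathbb EV(z_{k-1})\big)=-\sum_i\frac{\alpha^i}{2m}\int\langle\nabla_iV,\bar f^i+\varepsilon_t^i\rangle\,d\nu_t ,
$$
where
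$$
\varepsilon^i_t=\frac{\sum_{k\ge0}w_k(t)\rho_k\,\big(e^i_k+(k/t-1)(\bar f^i+e_k^i)\big)}{\sum_{k\ge0}w_k(t)\rho_k}\qquad(0/0=0).
$$
This is the continuity equation, and the field is jointly Borel.

Write $a_k=\mathbb E\|e_k^i(z_k)\|^2$. Jensen's inequality and $\operatorname{Var}(N_t/t)=1/t$ give
$$
\int\|\varepsilon_t^i\|^2d\nu_t\le2\sum_kw_k(t)a_k+\frac{8m^2M^2}t .
$$
Moreover $\int_0^Tw_k(t)\,dt=\mathbb P(N_T>k)$. By (5),
$$
\sum_ka_k\int_0^Tw_k(t)\,dt\le\mathbb E\sum_{k\le N_T}a_k\le\frac{81m^2M^2}\gamma(\Lambda_0+\kappa\alpha T).
$$
The superposition principle on $[1,T]$ now gives (b), with $\varepsilon^i(t)=\varepsilon_t^i(Z(t))$. The curve stays in the closed set $\mathcal Z$ because it is continuous and all its marginals are supported there. ∎

## Appendix C. Proof of Theorem 2: lower bounds

(i) Take $f=x-\xi$, where $\xi_k$ is the symmetric chain on $\{-1,1\}$ with $\mathbb E[\xi_k\mid\xi_{k-1}]=\lambda\xi_{k-1}$ and $\lambda=\sqrt{1-\gamma}$. Then $x_k=(1-a_k)x_{k-1}+a_k\xi_k$, where $a_k=\alpha\theta_k\mathbf 1\{I_k=1\}$ satisfies $a_k\le1/2$, $\mathbb Ea_k=\alpha/4$ and $\mathbb Ea_k^2=\alpha^2/6$.

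The correlation $c_k=\mathbb E[x_k\xi_k]$ obeys $c_k=(1-\alpha/4)\lambda c_{k-1}+\alpha/4$. Since $1-\lambda\le\gamma$ and $\alpha\le\gamma$, its limit $c$ satisfies
$$
\frac{\alpha}{5\gamma}\le c\le\lambda c+\frac\alpha4 .
$$
Squaring the recursion for $x_k$ gives
$$
\lim_k\mathbb Ex_k^2=\frac{2\,\mathbb E[a_1(1-a_1)]\,\lambda c+\alpha^2/6}{\alpha/2-\alpha^2/6}\ge\frac{\lambda c}2+\frac\alpha3\ge\frac c2\ge\frac\alpha{10\gamma}.
$$
Summing (4) for $V=x^2/2$ shows that $\frac1T\sum_{k\le T}\mathbb E[x_k^2+x_ke_k^1(z_k)]\to0$. By Cauchy–Schwarz, $E\ge\lim_k\mathbb Ex_k^2$.

(ii) Almost surely $x_k\ne0$. Summing (4) for $V=|x|$ shows that $\frac1T\sum_{k\le T}\mathbb E[1+\operatorname{sgn}(x_k)e^1_k(z_k)]\to0$. Hence $E\ge1$. ∎

In example (i), $V=|x|$ satisfies B.1 with $\mu=B=1$. The persistent term of Theorem 3 is therefore also tight in $\alpha$ and $\gamma$.

## Appendix D. Proof of Theorem 3: Lyapunov functions

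Let $b_k=\mathbb EV(z_k)^2$ and $D_k=\sum_i\omega_i\langle\nabla_iV(z_k),e_k^i(z_k)\rangle$. Since $z_k$ has a density, (7) holds at $z_k$ almost surely. Applying (4) to $V^2$ and using Young's inequality gives
$$
b_k-b_{k-1}\le-\frac{\alpha_k}m\,\mathbb E\big[\mu V(z_k)^2+V(z_k)D_k\big]\le-\frac{\mu\alpha_k}{2m}\Big(b_k-\frac{\mathbb ED_k^2}{\mu^2}\Big).
$$
By (5) and Minkowski's inequality, $\sum_{k\le T}\mathbb ED_k^2/\mu^2\le C_V\Lambda_T$. For constant step-sizes, summing over $k$ proves the first bound.

For the decreasing step-sizes, the inequality reads
$$
(k+k_0)b_k\le(k+k_0-1)b_{k-1}+\mathbb ED_k^2/\mu^2 .
$$
Summing proves the second bound. ∎

## Appendix E. Proof of Theorem 4: the cost of coupling

Translate so that $y^*=0$, and in case (i) take $F(0)=0$. Put $u=x-h(y)$ and $\omega=\beta/\alpha$. The constants $c,C>0$ depend only on the instance and may change from line to line. Steps 1–4 treat the scheme (3), for which A.1–A.4 hold with $L=\gamma=1$ and $L_\pi=0$. Step 5 treats (9).

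Fix any sequence of horizons along which $\mathcal E_T$ converges, and call the limit $\mathcal E$. Refine the sequence so that the finitely many bounded averages below also converge. Write $[\phi]$ for the limit of $\frac1T\sum_{k\le T}\mathbb E\phi(z_k)$, where $e^x$ and $e^y$ stand for the fields at time $k$. Thus $\mathcal E=[\|u\|^2+\|y\|^2]$, and $[\|x\|^2]\le C\mathcal E$.

Define
$$
\mathcal AV=\langle\nabla_xV,u+e^x\rangle+\omega\langle\nabla_yV,g+e^y\rangle .
$$
By Theorem 1, $g+e^y$ is bounded, and for every Lipschitz $V$,
$$
[\mathcal AV]\le0,\qquad [\|e^x\|^2+\|e^y\|^2]\le C\alpha.\tag{12}
$$
The first relation is in fact an equality, but we only use the inequality.

**Step 1: the fast iterate cannot concentrate.** Fix a unit vector $n$. Let $r_0=c_0\sqrt\alpha$ and $\phi(t)=\sqrt{r_0^2+t^2}$. This function is convex, with $|\phi'|\le1$, and $\phi''\ge1/(12r_0)$ on $[-2r_0,2r_0]$. We take $\alpha_0$ small enough that $\alpha M\le r_0$.

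Given the past, the increment of $\langle n,x_k\rangle$ has mean $-\frac\alpha4\langle n,u_{k-1}\rangle$ and second moment at least $c\alpha^2$. Apply Taylor's formula to $\phi$ at $\langle n,x_{k-1}\rangle$ and average over $k$. This gives
$$
\frac{c\alpha}{r_0}\big[\mathbf 1\{|\langle n,x\rangle|\le r_0\}\big]\le\big[\phi'(\langle n,x\rangle)\langle n,u\rangle\big].
$$
By (12) for $V=\phi(\langle n,x\rangle)$, the right side is at most $[\|e^x\|]\le C\sqrt\alpha$. These constants do not depend on $c_0$. For $c_0$ small enough,
$$
\big[\mathbf 1\{|\langle n,x\rangle|\le r_0\}\big]\le\tfrac14,\qquad\text{and so}\qquad[\|x\|]\ge c\sqrt\alpha,\qquad\mathcal E\ge c\alpha.\tag{13}
$$

**Step 2: upper bounds common to both cases.** Let $S(x)=-\langle x,v(x)\rangle$. This function is convex and Lipschitz, $S(x)\ge c\|x\|$, and $\nabla S=-v$ almost everywhere.

In case (i), $\langle h(y),y\rangle\ge0$ and
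$$
-\langle h(y),v(x)\rangle=S(x)+\langle u,v(x)\rangle\ge S(h(y))-C\|u\|\ge c\|y\|-C\|u\| .
$$
In case (ii), $-v(x)=x/\|x\|$ lies within $2\|u\|/\|Jy\|$ of $Jy/\|Jy\|$. Hence $-\langle y,v(x)\rangle\ge c\|y\|-C\|u\|$.

Take $V=F(y)^{3/2}$ in case (i) and $V=\|y\|^3$ in case (ii). In both cases $\|\nabla_yV\|\le C\|y\|$ and $\langle\nabla_yV,g\rangle\ge c\|y\|^2-C\|y\|\|u\|$. By (12) and Young's inequality,
$$
[\|y\|^2]\le C\big([\|u\|^2]+\alpha\big).\tag{14}
$$

Next take $V=\frac12\|x\|^2-\langle x,h(y)\rangle$. Here $\nabla_xV=u$ and $\|\nabla_yV\|\le C\|x\|$, so (12) gives $[\|u\|^2]\le C(\alpha+\omega[\|x\|])$. With (14), we obtain
$$
\mathcal E\le C\big(\alpha+\omega[\|x\|]\big).\tag{15}
$$
Since $[\|x\|]\le C\sqrt{\mathcal E}$, it follows that $\mathcal E\le C(\alpha+\omega^2)$. This is the upper bound in (ii).

**Step 3: gradient fields.** For $V=S(x)+F(y)/\omega$, the two terms $\langle h(y),v(x)\rangle$ cancel:
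$$
\mathcal AV=S(x)+\langle h(y),y\rangle-\langle v(x),e^x\rangle+\langle h(y),e^y\rangle .
$$
By (12), $[S(x)]\le C\sqrt\alpha$. Then (15) gives $\mathcal E\le C(\alpha+\omega\sqrt\alpha)$.

For $V=\langle x,y\rangle$ we have
$$
\mathcal AV=\omega S(x)+\langle y,u+e^x\rangle+\omega\langle x,y+e^y\rangle .
$$
Hence $\omega[S(x)]\le C(\mathcal E+\alpha)$. With (13), this gives $\mathcal E\ge c(\alpha+\omega\sqrt\alpha)$. Since $\omega\sqrt\alpha=\beta/\sqrt\alpha$, case (i) is proved.

**Step 4: rotation.** Choose $a\in\mathbb C^d$ with $a^\top J=\lambda a^\top$, where $\lambda\notin\mathbb R$, and scale it so that $\|\operatorname{Re}a\|=1$. Because $\lambda$ is not real, there is $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=1$ and $\operatorname{Re}(\zeta\bar\lambda)=-1$. Define
$$
X=a^\top x,\qquad Y=a^\top y,\qquad W=\operatorname{Re}(\zeta\bar XY),\qquad H=|Y|^2+\omega\frac{|X|^2}{\|x\|}.
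$$
Since $a^\top u=X-\lambda Y$ and $a^\top g=Y+X/\|x\|$,
$$
\langle\nabla_xW,u\rangle+\omega\langle\nabla_yW,g\rangle=(1+\omega)W+H .
$$
The terms of $\mathcal AW$ that contain the error fields are bounded in absolute value by
$$
C|Y|\|e^x\|+C\omega|X|\|e^y\|\le\tfrac12H+C\big(\|e^x\|^2+\|e^y\|^2\big),
$$
where we used that $\omega\|x\|$ is bounded.

Let $C_1\ge1$ be a constant, to be fixed in Step 5. Apply (12) to $V=\Psi(W)$, where $\Psi'(t)=1/(|t|+C_1\alpha)$. Since $|W|\Psi'(W)\le1$ and $\Psi'\le1/\alpha$,
$$
\Big[\frac{H}{|W|+C_1\alpha}\Big]\le C.\tag{16}
$$

For $\epsilon\in(0,1)$, consider the event $G=\{|X|>r_0,\ \|x\|\le\epsilon^2\omega\}$. On $G$,
$$
H\ge|Y|^2+\frac{|X|^2}{\epsilon^2}\ge\frac{\max\{2|X||Y|,\ r_0^2\}}\epsilon\ge\frac c\epsilon\big(|W|+C_1\alpha\big).
$$
By (16), $[\mathbf 1_G]\le C\epsilon$, which is at most $1/4$ for a small constant $\epsilon$. By (13) with $n=\operatorname{Re}a$, we also have $[\mathbf 1\{|X|\le r_0\}]\le1/4$. Therefore $[\mathbf 1\{\|x\|>\epsilon^2\omega\}]\ge1/2$, and $\mathcal E\ge c\omega^2$. With (13), this proves (ii).

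**Step 5: the recursion (9).** Its update is a composition of two one-block maps. The proofs of Lemmas 2 and 3 therefore apply with $\eta_k=\xi_k$, and with $2\kappa$ in place of $\kappa$. Define the error fields by
$$
\mathbb E[z_k-z_{k-1}\mid z_k]=-\alpha\,\big(u+e_k^x,\ \omega(g+e_k^y)\big)(z_k).
$$
Then $e_k^x(z_k)=-\mathbb E[\xi_k\mid z_k]+O(\alpha)$ and $e_k^y(z_k)=O(\alpha)$. The proof of (11), with $\chi=\xi$, gives the second part of (12). The Taylor estimate in Step 1 holds with $\alpha$ in place of $\alpha/4$.

By telescoping, the first part of (12) is replaced by $[\mathcal AV]=-[\mathcal R_V]/\alpha$, where
$$
\mathcal R_V=V(z_{k-1})-V(z_k)-\langle\nabla V(z_k),z_{k-1}-z_k\rangle .
$$
We check this remainder for each test function used above.

- The functions $\phi(\langle n,x\rangle)$, $F^{3/2}$, $\|y\|^3$ and $S+F/\omega$ are convex. For them $\mathcal R_V\ge0$, so (12) is unchanged.

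- For $V=\frac12\|x\|^2-\langle x,h(y)\rangle$,
$$
\mathcal R_V=\tfrac12\|x_{k-1}-x_k\|^2-\langle x_{k-1},h(y_{k-1})-h(y_k)\rangle-\langle\nabla_yV(z_k),y_{k-1}-y_k\rangle .
$$
This is at least $-C\beta(\|x_{k-1}\|+\|x_k\|)$. It adds $C\omega[\|x\|]$, a term already present in (15).

- For $V=\langle x,y\rangle$ we have $|\mathcal R_V|\le C\alpha^2$. This adds $C\alpha$ in Step 3.

- For $V=\Psi(W)$, bilinearity gives $|\mathcal R_W|\le C\alpha^2$. The increment $\Delta$ of $W$ satisfies $|\Delta|\le C\alpha(|Y|+\omega|X|+\alpha)$, with all quantities evaluated at $z_k$. Thus $|\Delta|\le C\alpha$ and $\Delta^2\le C\alpha^2(H+\alpha^2)$. For large $C_1$, we have $|\Psi''|\le4(|W|+C_1\alpha)^{-2}$ almost everywhere between the two values of $W$. Consequently,
$$
\frac{|\mathcal R_V|}\alpha\le C+\frac C{C_1}\cdot\frac H{|W|+C_1\alpha},
$$
with $C$ independent of $C_1$. Choose $C_1$ so that $C/C_1\le1/4$. The last term is then absorbed, and (16) still holds.

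Steps 1–4 therefore apply to (9). ∎

## Appendix F. Supporting Lemmas

The first lemma is an operator bound of the kind used in [22, 24].

**Lemma 1.** *Let $K$ be a Markov kernel with invariant law $\pi$, such that $\|Ku\|^2\le(1-\gamma)\|u\|^2$ for centered $u\in L^2(\pi)$. If $\pi(\psi)=0$ and $|\psi|\le\gamma/8$, then*
$$
\|e^\psi Ku\|\le e^{4\pi(\psi^2)/\gamma}\|u\|\qquad\text{for all }u\in L^2(\pi).
$$

*Proof.* Put $w=e^\psi$, $a=4\pi(\psi^2)/\gamma\le\gamma/16$ and $t=2(\psi-a)/\gamma\le1/4$. We bound the adjoint operator $u\mapsto K^*(wu)$.

The operator $K^*$ fixes constants, preserves centered functions, and has the same norm as $K$ on them. Hence
$$
\|K^*(wu)\|^2\le(1-\gamma)\pi(w^2u^2)+\gamma\,\pi(wu)^2 .
$$
Let $D=e^{2a}-(1-\gamma)w^2$. Then $D=w^2(e^{-\gamma t}-1+\gamma)\ge\gamma w^2(1-t)>0$. By Cauchy–Schwarz,
$$
\gamma\,\pi(wu)^2\le\pi\Big(\frac{\gamma w^2}D\Big)\,\pi(Du^2)\le\pi\Big(\frac1{1-t}\Big)\,\pi(Du^2).
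$$
We have $\pi(t)=-2a/\gamma$ and $\pi(t^2)=(a/\gamma)(1+4a/\gamma)\le5a/(4\gamma)$. Since $1/(1-t)\le1+t+\frac43t^2$ for $t\le1/4$, it follows that $\pi(1/(1-t))\le1$. Therefore
$$
\|K^*(wu)\|^2\le(1-\gamma)\pi(w^2u^2)+\pi(Du^2)=e^{2a}\|u\|^2.\qquad∎
$$

The second lemma explains why the coupling needs no regularity: it does not affect the change of volume.

**Lemma 2.** *For every Borel $u\ge0$,*
$$
\int u(\Phi_k(z,\eta),\eta)\,d\tilde\varrho\le e^{\kappa\alpha_k}\int u\,d\tilde\varrho .
$$
*Consequently, the law of $(z_k,\eta_k)$ has density at most $e^{\Lambda_k}$ with respect to $\tilde\varrho$.*

*Proof.* Fix $\eta=(\xi,i,\theta)$ and all blocks other than $i$. By A.1, the update is a map $\phi:\mathcal Z_i\to\mathcal Z_i$. By A.3,
$$
\|\phi(a)-\phi(b)\|\ge(1-\alpha_kL)\|a-b\|\ge e^{-2\alpha_kL}\|a-b\| .
$$
So $\phi$ has an $e^{2\alpha_kL}$-Lipschitz inverse on its image, and $|\phi^{-1}(A)|\le e^{2dL\alpha_k}|A|$ for every Borel set $A$. By A.2, we also have $\pi_z(\xi)\le e^{L_\pi M\alpha_k}\pi_{\Phi_k(z,\eta)}(\xi)$. Integrating over $z^i$, then over the other blocks and $\eta$, proves the inequality.

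Resampling $\eta$ through $\tilde K_z$ preserves $\tilde\varrho$. The density bound follows from A.4 by induction. ∎

In the last lemma, the noise $\eta_k$ is paired with the iterate $z_k$ that it has just produced.

**Lemma 3.** *Let $\psi_k(z,\eta)$ be Borel functions with $|\psi_k|\le\gamma/8$ and $\tilde\pi_z(\psi_k(z,\cdot))=0$ for every $z$. Put $\sigma_k^2(z)=\tilde\pi_z(\psi_k(z,\cdot)^2)$. Then*
$$
\mathbb E\exp\sum_{k=1}^T\Big(\psi_k(z_k,\eta_k)-\frac4\gamma\sigma_k^2(z_k)\Big)\le e^{\Lambda_T/2}.
$$

*Proof.* Define operators on $L^2(\tilde\varrho)$ by
$$
\mathsf Ku(z,\eta)=\int u(z,\eta')\,\tilde K_z(\eta,d\eta'),\qquad \mathsf C_ku(z,\eta)=u(\Phi_k(z,\eta),\eta),\qquad \mathsf W_ku=e^{\psi_k-4\sigma_k^2/\gamma}\,u .
$$
The transition operator of $(z_k,\eta_k)$ at step $k$ is $\mathsf K\mathsf C_k$. Since $\mathsf K1=1$, the expectation in the statement equals $\mathbb E\,U(z_0,\eta_0)$, where
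$$
U=\mathsf K\,\mathsf C_1(\mathsf W_1\mathsf K)\,\mathsf C_2(\mathsf W_2\mathsf K)\cdots\mathsf C_T(\mathsf W_T\mathsf K)\,1 .
$$
We have $\|\mathsf K\|\le1$. Lemma 1, applied for each fixed $z$, gives $\|\mathsf W_k\mathsf K\|\le1$. Lemma 2 gives $\|\mathsf C_k\|\le e^{\kappa\alpha_k/2}$. By A.4,
$$
\mathbb E\,U(z_0,\eta_0)\le\big(\mathbb E\,U(z_0,\eta_0)^2\big)^{1/2}\le e^{\Lambda_0/2}\|U\|_{L^2(\tilde\varrho)}\le e^{\Lambda_T/2}.\qquad∎
$$

## Appendix G. Illustrations: proof of Theorem 5

**The assumptions.** We view each simplex inside its affine hull. The updates (10) are convex combinations, so A.1 holds. The best response $a_s$ does not depend on $p$, and $b_s$ does not depend on $q$. Hence A.3 holds with $L=2$ when $\alpha_k\le1/4$.

On the tuples with $P(s'|s,a,b)>0$, the noise kernel is irreducible and Lipschitz in $(p,q)$. So A.2 holds after thinning. A uniform initial point gives A.4.

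Write $\pi(s)$ and $\pi(s,a,b)$ for the marginals of $\pi_z$. Let $\pi_*>0$ be the minimum of $\pi(s,a,b)$ over $z,s,a,b$.

**The Lyapunov function.** Let $c=2/(1-\delta)$ and define
$$
\Gamma_s=\max_a(Q(s)q(s))_a-\min_b(p(s)^\top Q(s))_b,\qquad\Gamma=\max_s\Gamma_s,
$$
$$
D=\|Q-Q^*\|_\infty,\qquad V=\max\{D,\,c\,\Gamma\}.
$$
By [30], $Q^*=R+\delta Pw^*$, where $w^*(s)$ is the value of the matrix game $Q^*(s)$. Both $p(s)^\top Q(s)q(s)$ and the value of $Q(s)$ lie in the interval whose length defines $\Gamma_s$. Also, the value is $1$-Lipschitz for $\|\cdot\|_\infty$. Therefore $|p(s)^\top Q(s)q(s)-w^*(s)|\le\Gamma+D$, and
$$
\big|\bar f^Q(s,a,b)-\pi(s,a,b)\,(Q-Q^*)(s,a,b)\big|\le\pi(s,a,b)\,\delta\,(D+\Gamma).\tag{17}
$$

The function $V$ is a maximum of finitely many polynomials. At an interior point where it is differentiable, its gradient equals that of any polynomial attaining the maximum. There are two cases.

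If $V=D$, use a polynomial $\pm(Q-Q^*)(s,a,b)$ that attains it. By (17) and $\Gamma\le V/c$, the left side of (7) is at least
$$
\omega\,\pi(s,a,b)\big((1-\delta)D-\Gamma\big)\ge\tfrac12\,\omega\pi_*(1-\delta)V .
$$

If $V=c\,\Gamma_s$, use the polynomial $c\big((Q(s)q(s))_{a_s}-(p(s)^\top Q(s))_{b_s}\big)$. The blocks $p$ and $q$ contribute exactly $c\,\pi(s)\Gamma_s=\pi(s)V$, because the two terms $Q(s,a_s,b_s)$ cancel. By (17) and $D\le c\,\Gamma$, the contribution of $Q$ is at most
$$
2c\,\omega\,\pi(s)(2D+\Gamma)\le2\omega(2c+1)\,\pi(s)V\le\tfrac12\pi(s)V
$$
in absolute value. The last step uses $2c+1\le5/(1-\delta)$ and $\omega\le(1-\delta)/20$.

Thus B.1 holds with $\mu=\omega\pi_*(1-\delta)/2$, and Theorem 3 gives $\mathbb EV(z_T)^2=O(\log T/T)$.

**From $V$ to the gap.** Against $q$, the maximizer's Bellman operator is a $\delta$-contraction. It sends $w^*$ to $s\mapsto\max_a(Q^*(s)q(s))_a$, which is within $\Gamma+2D\le3V$ of $w^*$. Its fixed point, the best value against $q$, is therefore within $3V/(1-\delta)$ of $w^*$. The same argument applies against $p$. Hence $\mathrm{Gap}(p,q)\le6V/(1-\delta)$. Since also $\|Q-Q^*\|_\infty\le V$, the theorem follows. ∎
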